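# Sequential Estimation under Uniform Noise: the Exact Trade-off between Collecting and Estimating

Claude

*Autonomous unpublished manuscript*

## Abstract

In Sequential Estimation under Multiple Resources (SEMR), a learner spends $n$ samples on $k$ sources of unknown quality in order to estimate their common center. Its regret has two terms, one for collecting the data and one for estimating from them. We ask whether these terms can conflict. For uniform noise they do, and we find the trade-off. Let $a$ and $b$ be the worst-case values of the two terms, relative to the error of the best source. When $k\to\infty$ and $k/n\ll a\ll1$, the optimal pairs satisfy $ab=(2G+o(1))k/n$, where $G=0.5963\ldots$ is the Euler–Gompertz constant. The same law holds up to constant factors for every $k\ge2$, and the minimax regret is of order $\sqrt k\,n^{-5/2}$. Our algorithms are exactly unbiased and need no bound on the noise levels. The lower bounds hold for all algorithms.

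## 1 Introduction

Many sensors have a hard tolerance: a reading never misses the true value by more than a fixed amount. Suppose that several sensors measure one quantity and their tolerances are unknown. An agent has to try them in order to find an accurate one, and then has to turn its readings into an estimate.

Masoumian, Kiyani and Yassaee [MKY21] call this kind of problem SEMR. They split the regret into a collection term $R_I$ and an estimation term $R_{\tilde\theta}$. Their lower bound treats $R_I$ as a bandit regret and bounds $R_{\tilde\theta}$ by zero. For Gaussian sources their algorithm matches it up to a logarithm, so the two terms do not compete. They remark that other families may require a trade-off between the terms.

We ask whether a learner can be forced to estimate badly because it collects well, and at what exchange rate. We answer this for uniform noise, the simplest model of a hard tolerance.

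### 1.1 Related Works

We know of no earlier lower bound that ties the two terms together, and of no minimax analysis of SEMR with sources whose error decays faster than $1/n$.

#### 1.1.1 Bandit

Cowan and Katehakis [CK15] study reward maximization with uniform arms. Cumulative regret is known to conflict with identifying the best arm [BMS09] and with estimating gaps [SW23]. In those results the statistical goal calls for more exploration. In ours it calls for less.

Hassidim, Kupfer and Singer [HKS20] obtain sharp constants for PAC selection among many arms, with a converse for elimination algorithms. From them we borrow the plan of combining a random subset, an aggressive elimination and a final contest. Our change of measure for a single arm is in the style of [MT04]. Chick, Li and Hong [CLH26] balance worst-case selection loss against a given sampling cost. In our problem no cost is given, and the main task of the converse is to show that one arises.

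#### 1.1.2 Estimation from Multiple Sources

The closest work besides [MKY21] is that of Neufeld, György, Schuurmans and Szepesvári [NGSS14]. They prove that, when the estimator is the sample mean, the regret is exactly a rescaled bandit regret. Their results apply to uniform sources. There, however, the sample mean has error of order $1/n$, whereas the best source allows $1/n^2$.

Mukherjee et al. [MTCD22] study active sampling with shared and private parameters. Bhat, Luo and Saha [BLS26] select among noise sources inside a reward-maximizing bandit. Combining location estimates from fixed samples is a classical subject [Coh76]. We use Pitman's treatment of location parameters [Pit39] and a standard reduction to equivariant procedures [Kie57].

### 1.2 Main Result

Divide each term of the regret by the error of the best source, and let $a$ and $b$ bound the two ratios in every environment. Put
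$$G=\int_0^\infty\frac{e^{-u}}{1+u}\,du=0.5963\ldots$$
We prove the following.

1. If $k\to\infty$ and $k/n\ll a\ll1$, the smallest possible $b$ satisfies
$$ab=(2G+o(1))\,\frac kn .$$
For every $k\ge2$ the same law holds up to absolute constants.
2. A learner can achieve $a=O(k/n)$. As $k/n\to0$, every such learner has worst-case mean squared error a constant factor above that of the best source, whatever estimator it uses.
3. The minimax relative regret is of order $\sqrt{k/n}$. By item 2, no lower bound on $R_I$ alone can prove this.

The reason is that $T$ samples from one uniform source have precision of order $T^2$, but pooling two sources at this precision requires very accurate knowledge of their widths. So exploring a source is costly even when that source is as good as the best one.

### 1.3 Organization of The Paper

Section 2 defines the problem and Section 3 gives the algorithms. Section 4 derives exact formulas for the two terms, and Section 5 proves the lower bound. Section 6 lists open questions. The lemmas behind the algorithms are proved in the Appendix.

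## 2 Backgrounds and Problem Definition

Throughout, $c$ and $C$ are positive absolute constants whose values may change.

### 2.1 Uniform Samples

The *midrange* of a sample is $(\max+\min)/2$ and its *half-range* is $(\max-\min)/2$. Let $Z_1,\dots,Z_t$ be independent and uniform on $[-1,1]$. Their midrange has mean zero and variance
$$v_t=\frac2{(t+1)(t+2)} .$$
Their half-range is at most $y\in(0,1]$ with probability
$$p_t(y)=ty^{t-1}-(t-1)y^t. \tag{1}$$
For $0\le u\le2$, the variable $V_t=\min_{j\le t}(1+Z_j)$ satisfies
$$\mathbb P(V_t>u)=(1-u/2)^t,\qquad \mathbb EV_t^2=4v_t,\qquad \mathbb EV_t^3=\frac{24v_t}{t+3}. \tag{2}$$

### 2.2 Bandit

An environment is a pair $\nu=(\theta,\sigma)\in\mathbb R\times(0,\infty)^k$. In round $t\le n$ the learner uses the past and a random seed to choose a source $A_t$. It observes
$$X_t=\theta+\sigma_{A_t}Z_t .$$
After round $n$ it outputs $\hat\theta$. Let $T_i$ be the number of pulls of source $i$. Let $c_i$ and $r_i$ be the midrange and half-range of its samples.

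Equivalently, each source has a tape of independent samples that are read in order [LS20]. The event $\{T_h>t\}$ depends on tape $h$ only through its first $t$ entries. If $\nu'$ is obtained from $\nu$ by multiplying $\sigma_h$ by $e^{-\Delta}$, with $\Delta\ge0$, then comparing densities gives
$$\mathbb P_\nu(T_h>t)\ge e^{-\Delta t}\,\mathbb P_{\nu'}(T_h>t). \tag{3}$$

### 2.3 Problem Definition

Let $\sigma_*=\min_i\sigma_i$. Uniform noise has no finite Fisher information. In place of the Cramér–Rao benchmark we use the error of the midrange of $n$ samples from the best source:
$$Reg(n)=\mathbb E(\hat\theta-\theta)^2-\sigma_*^2v_n .$$
Lemmas 1 and 2 below show that this benchmark is minimax for a learner who knows $\sigma$.

If $\sigma$ were revealed at the end, the data would place $\theta$ in the interval
$$D=\bigcap_{t\le n}[X_t-\sigma_{A_t},\,X_t+\sigma_{A_t}],$$
and the likelihood would be flat on $D$. Write $W$ for the length of $D$ and $\theta^\circ$ for its center. Then $\mathbb EW^2/12$ plays the part of the inverse of the collected Fisher information. The second decomposition of [MKY21] becomes $Reg=R_I+R_{\tilde\theta}$, where
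$$R_I=\frac{\mathbb EW^2}{12}-\sigma_*^2v_n,\qquad R_{\tilde\theta}=\mathbb E(\hat\theta-\theta)^2-\frac{\mathbb EW^2}{12}.$$

**Definition 1.** For $a,b\ge0$, an algorithm has the *guarantee* $(a,b)$ if, in every environment,
$$R_I\le a\,\sigma_*^2v_n\qquad\text{and}\qquad R_{\tilde\theta}\le b\,\sigma_*^2v_n . \tag{4}$$

## 3 Algorithm

Both algorithms explore, select a source $J$, and *commit* to it. This means that they spend all remaining rounds on $J$ and output the midrange of these remaining samples. The output is exactly unbiased.

### 3.1 Lower Confidence Bound (LCB)

The half-range of a source is a lower bound on $\sigma_i$ that never fails, so we use it as the index. The randomized recommendation below is taken from [BMS09].

> **Subroutine $\mathrm{LCB}(\mathcal S,B)$**, for a set $\mathcal S$ of sources and a budget $B\ge20|\mathcal S|$.
>
> Start with no samples. For $B$ rounds, pull a source in $\mathcal S$ with the smallest half-range, taken as $0$ for an unsampled source. Call a round *mature* if the pulled source already had at least 10 samples. Return the source pulled in a uniformly chosen mature round.

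> **Algorithm 1.** Commit to $J=\mathrm{LCB}([k],km)$.

### 3.2 Screening

The exact constant comes from the function
$$S(t)=\sup_{x>1}\Big(1-\frac1x\Big)e^{-xt},\qquad t\ge0 .$$
It is decreasing and log-convex, with $S(0)=1$ and $S(t)\le e^{-t}$. For $t=u^2/(1+u)$ the supremum is attained at $x=1+1/u$ and equals $e^{-u}/(1+u)$. Two integrations by parts give $\int_0^\infty e^{-u}(1+u)^{-3}du=G/2$. Hence
$$\int_0^\infty S(t)\,dt=\int_0^\infty e^{-u}\Big(\frac1{1+u}-\frac1{(1+u)^3}\Big)du=\frac G2 . \tag{5}$$

> **Algorithm 2.** Given $m$ and $\eta\in(0,1)$, put $B=\lceil\eta km\rceil$, $\ell=\lceil2m\log(1/\eta)\rceil$ and $q_j=S(j/m)/S((j-1)/m)$. Every stage uses fresh samples.
>
> 1. Let $J_1=\mathrm{LCB}([k],B)$.
> 2. Let $\mathcal S_2$ consist of $J_1$ and a uniformly random set of $\lceil\sqrt k\rceil$ sources. Let $J_2=\mathrm{LCB}(\mathcal S_2,B)$.
> 3. Draw $B$ samples from $J_2$. Let $\tilde c$ be their midrange and $\tilde r$ their half-range.
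> 4. Sample each source at most $\ell$ times. Discard it as soon as its $j$-th sample $X$ satisfies $|X-\tilde c|>q_j\tilde r$.
> 5. Let $\mathcal S_5$ consist of $J_2$ and the sources not discarded. Commit to $J=\mathrm{LCB}(\mathcal S_5,B)$.

### 3.3 Regret Analysis

**Theorem 1.** *For every $k\ge2$ and every integer $m$ with $20\le m\le n/(2k)$, Algorithm 1 has the guarantee $(C/m,\ Ckm/n)$.*

*Proof.* Rescale so that $\sigma_*=1$. Lemma 8 gives $\mathbb E\sigma_J^9\le1+56/m$, and bounds the exploration loss $\Lambda$ of Lemma 9 by $2k$. Apply Lemma 9 with $\tau=n_1=km$, using $v_{n-n_1}\le4v_n$ and $k/n\le1/m$. ∎

**Theorem 2.** *Let $k\to\infty$, $m\to\infty$ and $km/n\to0$. If $\eta\to0$ slowly enough, Algorithm 2 has the guarantee*
$$\Big(\frac{2+o(1)}m,\ (G+o(1))\frac{km}n\Big).$$

*Proof.* For fixed $\eta$, exploration lasts at most $n_1=4B+k\ell=O(km)=o(n)$ rounds. Lemmas 9 and 10 give the guarantee
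$$\Big(\frac{2+56\eta+o(1)}m,\ (G+8\eta+o(1))\frac{km}n\Big).$$
A diagonal choice of $\eta$ completes the proof. ∎

## 4 Regret Decomposition

Call an algorithm *equivariant* if, for every seed, adding a constant to all samples leaves its choices unchanged and adds that constant to $\hat\theta$. Both of our algorithms are equivariant.

Let $\mathcal H_t$ be generated by the seed and the differences $X_s-X_1$ for $s\le t$, and put $\mathcal H=\mathcal H_n$. Whenever we condition on $\mathcal H_t$, all positions, including $\theta$, are measured from $X_1$.

### 4.1 The Two Terms

The distance from $\theta$ to the right endpoint of $D$ is
$$U=\min_{t\le n}\sigma_{A_t}(1+Z_t)\ \ge\ \sigma_*V_n .$$

**Lemma 1.** *Fix $\sigma$ and an equivariant algorithm. Given $\mathcal H$, the point $\theta$ is uniform on $D$. The same holds at any stopping time of $(\mathcal H_t)$, for the interval formed so far. Moreover,*
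$$R_I=\tfrac14\,\mathbb E\big[U^2-\sigma_*^2V_n^2\big]\ge0,\qquad R_{\tilde\theta}=\mathbb E(\hat\theta-\theta^\circ)^2\ge0 . \tag{6}$$

*Proof.* Given the seed, the joint density of $(\theta-X_1,X_2-X_1,\dots,X_t-X_1)$ is
$$\prod_{s\le t}(2\sigma_{A_s})^{-1}\mathbf 1\{|X_s-\theta|\le\sigma_{A_s}\}.$$
The actions depend only on the differences. This proves uniformity at each fixed time, and hence at stopping times. It follows that $\mathbb EU^2=\mathbb EW^2/3$ and
$$\mathbb E(\hat\theta-\theta)^2=\mathbb E(\hat\theta-\theta^\circ)^2+\mathbb EW^2/12 .$$
Now use (2). ∎

### 4.2 General Algorithms

**Lemma 2.** *Suppose that an algorithm satisfies (4) with $a,b\le1$, where either left side may be replaced by $Reg(n)$. For every $L>0$, some equivariant algorithm satisfies (4) with $2\sigma_{\max}^3/L$ added to both right sides.*

*Proof.* Draw $Y$ uniformly from $[-L,L]$. Run the given algorithm on the samples $X_t-X_1+Y$, and shift its output back. The center seen by the given algorithm is $\theta'=Y-\sigma_{A_1}Z_1$. The joint law of $\theta'$, the noise and the original seed is at most $1+\sigma_{\max}/L$ times the law in which $\theta'$ is independent and uniform on $[-L-\sigma_{\max},L+\sigma_{\max}]$.

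Each of $R_I$, $R_{\tilde\theta}$ and $Reg$ is the mean of a variable $F\ge-\sigma_{\max}^2$. Applying the domination to $F+\sigma_{\max}^2$ shows that each assumed bound increases by at most $2\sigma_{\max}^3/L$. By Lemma 1, a bound on $Reg$ for the new algorithm bounds each of its two terms. ∎

## 5 Lower Bound

**Theorem 3.** *Suppose that an algorithm has the guarantee $(a,b)$.*

*(i) There is an absolute $c>0$ such that, if $k\ge2$, $n\ge k/c$ and $a,b\le c$, then $ab\ge ck/n$.*

*(ii) Along any sequence with $k\to\infty$, $k/n\to0$ and $a,b\to0$, we have $\liminf abn/k\ge2G$.*

*Both statements remain true if either left side of (4) is replaced by $Reg(n)$.*

We use conjugate Pareto priors. The scales are independent, with $\mathbb P(\sigma_i>y)=(s_i/y)^\lambda$ for $y\ge s_i$, where $\frac12\le s_i\le1$ and $\lambda\to\infty$. Write $\mathbb P_0$ for the case in which every $s_i=1$.

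All priors and environments below have $\mathbb E\sigma_{\max}^3\le4k$. By Lemma 2 with $L=kn^5$, we may assume that the algorithm is equivariant. The resulting error $O(n^{-5})$ is negligible throughout, and we omit it.

For a sampled source, let $w_i(y)=r_i+|y-c_i|$ be the largest distance from $y$ to one of its samples. For an unsampled source let $w_i=0$. Then $D=\bigcap_iD_i$, where $D_i=\{y:w_i(y)\le\sigma_i\}$. Given $\mathcal H$, the density of $(\theta,\sigma)$ is proportional to
$$\prod_i\sigma_i^{-(T_i+\lambda+1)}\,\mathbf 1\{\sigma_i\ge\max(s_i,w_i(\theta))\}. \tag{7}$$

The next bound holds for every history, which is how we handle adaptivity.

**Lemma 3.** *For $u\ge0$,*
$$\mathbb P(U\ge u\mid\mathcal H)\ge\exp\Big(-\frac{(n+k\lambda)u}{2\min_is_i}\Big).$$

*Proof.* Integrating out $\sigma$ in (7) leaves a density for $\theta$ proportional to $\prod_i\max(s_i,w_i(y))^{-(T_i+\lambda)}$. The event $U\ge u$ says that $\theta+u\in D$. Restricting the integral to this event replaces $w_i(y)$, for each sampled source, by
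$$\max(w_i(y),w_i(y+u))=w_i(y+u/2)+u/2 .$$
After shifting $y$ by $u/2$, factor $i$ is at least $\exp(-(T_i+\lambda)u/(2s_i))$ times its original value. ∎

We also need an elementary fact. Suppose that every $\sigma_i\ge1$, and count the first sample of a source as moving its midrange.

**(M)** *Given $\nu$ and the past, the next sample moves the midrange of its source to a new value in a prescribed interval of length $u$ with probability at most $u$.*

Indeed, the samples that do so form a set of length at most $2u$, and their density is at most $1/2$.

In Sections 5.1 and 5.2 we assume
$$a=2/m,\qquad k\to\infty,\qquad m\to\infty,\qquad km/n\to0,\qquad b\to0 . \tag{8}$$
Put $\omega=\min\{k,\,n/(km)\}^{1/2}$ and $\lambda=\omega m$. Then $\omega\to\infty$, $k/\omega\to\infty$ and $k\lambda/n\to0$. Fix $M>0$ and put $\ell=\lfloor Mm\rfloor$.

### 5.1 What the Term $R_I$ Forces

**Lemma 4.** *Uniformly in $h$, we have $\mathbb E_0\min(T_h,\ell)\ge m\big(\int_0^MS(t)\,dt-o(1)\big)$.*

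*Proof.* Take any sequence of sources $h$ and fix $x>1$. Let $\mathbb P_h$ correspond to $s_h=e^{-x/m}$ and $s_i=1$ for $i\ne h$. By (4) and (6),
$$n^2\,\mathbb E_h\big[U^2-\sigma_*^2V_n^2\big]\le\frac{16+o(1)}m . \tag{9}$$
The integrand is nonnegative, and $n\sigma_*V_n$ has a bounded fourth moment. So $(nU)^2$ is uniformly integrable.

Let $Q$ be the event on which both of the following hold:

- $\sigma_h\le e^{-(x-\omega^{-1/2})/m}$;
- the minimum defining $U$ is not attained at one of the first $\ell$ samples of source $h$.

For every $K$,
$$\mathbb P_h(Q^c)\le e^{-\sqrt\omega}+\mathbb P_h(nU>K)+\ell K/n .$$
Hence $\mathbb P_h(Q)\to1$.

On $Q\cap\{T_h\le\ell\}$ the minimum is attained at a source of scale at least $1$. There $V_n\le U$, and so
$$U^2-\sigma_*^2V_n^2\ge(1-\sigma_h^2)U^2\ge\frac{2x-o(1)}m\,U^2 .$$
Lemma 3 gives $\mathbb E_h[(nU)^2\mid\mathcal H]\ge8-o(1)$. By uniform integrability,
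$$\mathbb E_h\big[(nU)^2;\ Q\cap\{T_h\le\ell\}\big]\ge8\,\mathbb P_h(T_h\le\ell)-o(1).$$
Comparing with (9) gives $\mathbb P_h(T_h\le\ell)\le1/x+o(1)$.

The prior of $\mathbb P_h$ is obtained from that of $\mathbb P_0$ by multiplying $\sigma_h$ by $e^{-x/m}$. So for $0\le t<M$, inequality (3) gives
$$\liminf\ \mathbb P_0(T_h>\lfloor mt\rfloor)\ge e^{-xt}(1-1/x).$$
Take the supremum over $x$ and apply Fatou's lemma in $t$. ∎

### 5.2 Lower Bound for the Term $R_{\tilde\theta}$

We now show that these pulls must be paid for. The learner cannot tell whether a source that it explored cuts into $D$, and each possible cut makes $\theta^\circ$ uncertain.

Put $\gamma=\lambda^{-1/2}$ and $D_{-i}=\bigcap_{j\ne i}D_j$. Call a sampled source $i$ *idle* if
$$D_{-i}\subseteq D_i,\qquad c_i\notin D,\qquad w_i\ge1\text{ on }D,\qquad \sigma_i\le1+\gamma .$$
Let $N$ be the number of idle sources, and let $d=|\hat\theta-\theta^\circ|$.

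**Lemma 5.**
$$\mathbb E_0d^2\ge\frac\lambda{1+\gamma}\,\mathbb E_0\Big[N\Big(\frac{W^3}{48}-\frac{dW^2}6\Big)_+\Big].$$

*Proof.* Let $E_i$ be the event that one of the following holds:

- $D$ and $D_i$ have the same left endpoint, and $\theta^\circ>\hat\theta$;
- $D$ and $D_i$ have the same right endpoint, and $\theta^\circ<\hat\theta$.

Different sources almost surely have different endpoints, so the events $E_i$ are almost surely disjoint.

Fix $i$ and condition on $\mathcal H$ and on all the other scales. Suppose that $i$ is idle with conditional probability $\pi>0$. Write $D_{-i}=[l,l+w]$ and $d_0=|l+w/2-\hat\theta|$. By symmetry assume that $c_i>l+w$, and put $\alpha=w_i(l)$. Since $\pi>0$, we have $\alpha\le1+\gamma$ and $\alpha-w=w_i(l+w)\ge1$. Also, $i$ can be idle only when $\sigma_i\ge\alpha$.

By (7), the conditional density of $\sigma_i$ on $[1,\infty)$ is proportional to $\sigma_i^{-(T_i+\lambda+1)}|D_i\cap D_{-i}|$. The unnormalized mass of $\{\sigma_i\ge\alpha\}$ is
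$$\frac{w\,\alpha^{-(T_i+\lambda)}}{T_i+\lambda}.$$
If $\sigma_i=\alpha-z$ with $0<z<w$, then $D=[l+z,l+w]$, and its left endpoint is that of $D_i$. The conditional density at this value is therefore at least
$$\pi\,\frac{T_i+\lambda}\alpha\Big(1-\frac zw\Big).$$
At this value we also have $\theta^\circ-\hat\theta\ge z/2-d_0$. So the conditional mean of $d^2\mathbf 1_{E_i}$ is at least
$$\frac{\pi\lambda}{1+\gamma}\int_0^w\Big(\frac z2-d_0\Big)_+^2\Big(1-\frac zw\Big)dz\ \ge\ \frac{\pi\lambda}{1+\gamma}\Big(\frac{w^3}{48}-\frac{d_0w^2}6\Big)_+ .$$
When $i$ is idle, $(w,d_0)=(W,d)$. Take expectations and sum over $i$. ∎

**Lemma 6.** *Under (8), $\liminf abn/k\ge2G$.*

*Proof.* We work under $\mathbb P_0$. The guarantee gives $W=O_P(1/n)$ and $d=o_P(1/n)$. Put $\delta=(\lambda n)^{-1/2}$, so that $n\delta\to\infty$ and $\lambda\delta\to0$.

*Step 1: many sources produce a distant sample.* For each source, consider its first observed sample at distance more than $1$ from $\theta$. Let $N_1$ count the sources for which this sample exists, is among the first $\ell$, and is at distance more than $1+2\delta$.

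Condition on $\theta$ and on the past just before pull $t+1$ of source $i$. If its first $t$ samples are within distance $1$ of $\theta$, then $\sigma_i$ is Pareto with index $\lambda+t$ on $[1,\infty)$. For $t<\ell$, the next sample is then at distance more than $1+2\delta$ with probability
$$\frac{(1+2\delta)^{-(\lambda+t)}}{\lambda+t+1}=\frac{1-o(1)}\lambda .$$

The first $\ell$ entries of a tape include one at distance more than $1$ with probability $\ell/(\lambda+\ell)\le M/\omega$. These events are independent across tapes. It follows that
$$\mathbb E_0N_1\ge\frac{1-o(1)}\lambda\sum_i\sum_{t<\ell}\Big(\mathbb P_0(T_i>t)-\frac M\omega\Big),$$
and that $N_1$ is dominated by a binomial variable of mean at most $Mk/\omega$. By Lemma 4, the variable $Y_1=\omega N_1/k$ satisfies
$$\liminf\mathbb E_0Y_1\ge\int_0^MS(t)\,dt,\qquad \mathbb E_0Y_1^2\le M^2+o(1). \tag{10}$$

*Step 2: almost all of these sources are idle.* Let $N_0=\#\{i:w_i(\hat\theta)\ge1+\delta\}$ and $Y_0=\omega N_0/k$. These variables are $\mathcal H$-measurable. With probability tending to one, $D\subseteq[\hat\theta-\delta,\hat\theta+\delta]$. In that case $N_0\ge N_1$, and every source counted by $N_0$ has $w_i\ge1$ on $D$. Such a source can fail to be idle in only three ways.

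- It determines an endpoint of $D$. There are at most two such sources.
- It has $c_i\in D$. By (M), the expected number of sources with $|c_i-\theta|\le K/n$ is at most $2K$. Since $W=O_P(1/n)$, there are $O_P(1)$ such sources.
- It has $\sigma_i>1+\gamma$. The expected number of such sources is $k(1+\gamma)^{-\lambda}=o(k/\omega)$.

Since $k/\omega\to\infty$, we obtain $\omega N/k\ge Y_0-o_P(1)$.

*Step 3: the cost of each idle source.* Fix $K$. Truncating both factors in Lemma 5 and using bounded convergence gives
$$\frac{n^3}{km}\,\mathbb E_0d^2\ge\frac1{12}\,\mathbb E_0\Big[\min(Y_0,K)\,\min\Big(\frac{(nW)^3}4,K^3\Big)\Big]-o(1).$$
Given $\mathcal H$ and $\sigma$, the variable $U$ is uniform on $[0,W]$. So the second minimum is at least $\mathbb E_0[\min(nU,K)^3\mid\mathcal H,\sigma]$. Let $\xi$ be exponential with mean $2$. Lemma 3 gives, uniformly over histories,
$$\mathbb E_0[\min(nU,K)^3\mid\mathcal H]\ge\mathbb E\min(\xi,K)^3-o(1).$$
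Together with (10) and the inequality $\min(Y_1,K)\ge Y_1-Y_1^2/K$, this yields
$$\liminf\frac{n^3}{km}\,\mathbb E_0d^2\ge\frac{\mathbb E\min(\xi,K)^3}{12}\Big(\int_0^MS(t)\,dt-\frac{M^2}K\Big).$$
Let $K\to\infty$ and then $M\to\infty$. Since $\mathbb E\xi^3=48$, the right side tends to $2G$ by (5). Finally, (4) and (6) give $\mathbb E_0d^2\le(2+o(1))b/n^2$, and $a=2/m$. ∎

### 5.3 Two Sources

The argument above ignores a bounded number of sources, so small $k$ needs a separate one.

**Lemma 7.** *If $k=2$, $a=2/m$, $m\to\infty$, $m/n\to0$ and $b\to0$, then $\liminf abn>0$.*

*Proof.* Put $x=10^7$, $t=\lfloor m/(20x)\rfloor$, $\lambda=t/10$ and $s=e^{1/\lambda}$.

*Both sources are explored.* Fix $\sigma\in[s,se^{x/m}]^2$ and a source $h$. Let $\nu'$ be the environment in which $\sigma_h$ is changed to $se^{-x/m}$. Under $\nu'$ we have $U\ge V_n/2$, so $nU\ge0.01$ with probability at least $0.99$. As in Lemma 4, $U$ is attained among the first $t$ samples of source $h$ with probability $o(1)$.

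If $\mathbb P_{\nu'}(T_h\le t)\ge0.1$, then for large $m$
$$n^2\,\mathbb E_{\nu'}[U^2-\sigma_*^2V_n^2]\ge0.08\cdot10^{-4}\,(1-e^{-2x/m})\ge80/m .$$
The guarantee bounds the left side by $(16+o(1))/m$, a contradiction. Hence (3) gives $\mathbb P_\sigma(T_h>t)\ge0.9e^{-0.1}>0.8$.

By (1), the first $t$ entries of a tape have half-range below $1$ with probability at most $p_t(1/s)\to11e^{-10}$. The square $[s,se^{x/m}]^2$ has prior probability bounded below, because $\lambda x/m\to1/200$. So, with $\mathbb P_0$-probability at least an absolute $p_0>0$, we have $1\le r_i\le\sigma_i\le2$ for both sources.

*A good set of histories.* Let $\mathcal E\in\mathcal H$ be the event that
$$1\le r_i\le w_i(\hat\theta)\le3\ \ (i=1,2),\qquad |c_1-c_2|\ge\frac{8\kappa}n,\qquad \mathbb P_0\Big(|\theta-\hat\theta|\le\frac Kn\ \Big|\ \mathcal H\Big)\ge\frac12 .$$
By (M), the two midranges ever come within $8\kappa/n$ of each other with probability at most $16\kappa$. Also $\mathbb E_0(\hat\theta-\theta)^2=O(n^{-2})$. By Markov's inequality, $\mathbb P_0(\mathcal E)\ge p_0/2$ for a small absolute $\kappa$ and a large absolute $K$.

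*The cost.* On $\mathcal E$ the conditional density of $\theta$ is proportional to $\prod_iw_i(y)^{-(T_i+\lambda)}$, whose logarithm is $2n$-Lipschitz. The density is therefore at least $ne^{-4K}/(4K)$ within distance $K/n$ of $\hat\theta$.

One midrange is at distance at least $4\kappa/n$ from $\hat\theta$, say $c_i\ge\hat\theta+4\kappa/n$. With conditional probability at least $c$,
$$\hat\theta+2\kappa/n\le\theta\le\hat\theta+4\kappa/n .$$
For such $\theta$ we have $1\le w_i(\theta)\le3$, and the left endpoint of $D_i$ is $\theta-(\sigma_i-w_i(\theta))$. By (7), given $\mathcal H$ and $\theta$, the event $\sigma_i-w_i(\theta)\le\kappa/n$ has probability at least
$$1-\Big(1+\frac\kappa{3n}\Big)^{-\lambda}\ge\frac{c\lambda}n .$$
On this event $\theta^\circ\ge\hat\theta+\kappa/n$. Thus $\mathbb E_0(\hat\theta-\theta^\circ)^2\ge c\lambda/n^3$, which gives $b\ge cm/n$. ∎

### 5.4 Combining The Results

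*Proof of Theorem 3.* If (i) fails, there is a sequence with $k/n\to0$, $a,b\to0$ and $abn/k\to0$. If (ii) fails, there is a sequence with $k\to\infty$, $k/n\to0$, $a,b\to0$ and $\lim abn/k<2G$.

In either case we may assume that $an/k\to\infty$. Otherwise, pass to a subsequence on which $an/k$ is bounded, and enlarge $a$ to $(k/n)\min\{b^{-1/2},(n/k)^{1/2}\}$. Then $a\to0$ and $abn/k\le\sqrt b\to0$. So $m=2/a$ satisfies $m\to\infty$ and $km/n\to0$.

If $k\to\infty$ along a subsequence, Lemma 6 gives a contradiction. Otherwise $k$ is constant along a subsequence. Answering all pulls of sources $2,\dots,k$ from a single source gives an algorithm for two sources with the same guarantee. This contradicts Lemma 7. ∎

**Corollary 1.** *For $k\ge2$ and $n\ge Ck$,*
$$c\,\sqrt k\,n^{-5/2}\ \le\ \inf_{\text{algorithms}}\ \sup_\nu\ \frac{Reg(n)}{\sigma_*^2}\ \le\ C\sqrt k\,n^{-5/2}.$$
*If $k\to\infty$ and $k/n\to0$, the minimax value of $Reg(n)/(\sigma_*^2v_n)$ lies between $(1-o(1))\sqrt{2Gk/n}$ and $(2+o(1))\sqrt{2Gk/n}$.*

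*Proof.* For the lower bounds use Theorem 3 with $a=b$ and $Reg(n)$ on both left sides of (4). For the upper bounds use Theorem 1 with $m=\lceil\sqrt{n/k}\rceil$, and Theorem 2 with $m=\sqrt{2n/(Gk)}$. ∎

This proves item 3 of Section 1.2, and Theorems 1–3 prove item 1. For item 2, Theorem 1 with $m=\lfloor n/(2k)\rfloor$ achieves $a=O(k/n)$. For any algorithm with such an $a$, Theorem 3(i) keeps the worst-case relative regret bounded away from zero.

## 6 Discussion

### 6.1 The Remaining Constants

The trade-off constant is exact as $k\to\infty$, but we have not determined it for fixed $k$. Corollary 1 also leaves a factor of two for the total regret. The two terms need not be largest in the same environment, so the trade-off alone cannot close this gap.

### 6.2 Further Distribution Families

The two terms do not compete for Gaussian noise, and they do for uniform noise. It is open where the change occurs, for example among the densities proportional to $(1-z^2)^{\alpha-1}$ on $[-1,1]$. Our proofs use the flat likelihood and a scalar $\theta$, and do not cover these families or higher dimensions.

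## A Proof of Algorithm

Throughout the Appendix $\sigma_*=1$, and $\sigma_{\mathcal S}=\min_{i\in\mathcal S}\sigma_i$.

**Lemma 8 (LCB).** *A run of $\mathrm{LCB}(\mathcal S,B)$ with output $J$ satisfies*
$$\mathbb E\sum_{t\le B}\Big(1-\frac{\sigma_{\mathcal S}}{\sigma_{A_t}}\Big)\le2|\mathcal S|,\qquad \mathbb E\Big(\frac{\sigma_J}{\sigma_{\mathcal S}}\Big)^9\le1+\frac{56|\mathcal S|}B .$$

*Proof.* The index of a best source in $\mathcal S$ never exceeds $\sigma_{\mathcal S}$. So a source with $y=\sigma_{\mathcal S}/\sigma_i<1$ receives pull $t+1$ with probability at most $p_t(y)$. By (1),
$$\sum_{t\ge j}p_t(y)=jy^{j-1}+\frac{2y^j}{1-y}.$$
The case $j=0$ gives the first claim. For $j=10$, multiplying by $y^{-9}-1$ gives
$$10(1-y^9)+\frac{2y(1-y^9)}{1-y}\le28 .$$
So the expected sum of $(\sigma_{A_t}/\sigma_{\mathcal S})^9-1$ over mature rounds is at most $28|\mathcal S|$. There are at least $B-10|\mathcal S|\ge B/2$ mature rounds. ∎

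**Lemma 9 (Commitment).** *Suppose that an equivariant algorithm explores until a stopping time $1\le\tau\le n_1\le n/2$ and then commits to $J$. Put $n'=n-n_1$ and $\Lambda=\mathbb E\sum_{t\le\tau}(1-1/\sigma_{A_t})$. Then*
$$R_I\le v_{n'}\Big(\mathbb E\sigma_J^2-1+\frac{2\Lambda}{n'}\Big),\qquad R_{\tilde\theta}\le\frac{2v_{n'}}{n'}\Big(\mathbb E\tau+Cn_1(\mathbb E\sigma_J^9-1)^{1/3}\Big).$$

*Proof.* Put $U'=\min_{t\le\tau}\sigma_{A_t}(1+Z_t)$ and $V=\min_{\tau<t\le n}(1+Z_t)$. Then $U=\min(U',\sigma_JV)$ and $V_n=\min(V_\tau,V)$. Given the first $\tau$ rounds, the law of $V$ depends only on $\tau$ and is stochastically at most that of $V_{n'}$.

*The collection term.* We have $U^2\le\min(U',V)^2+(\sigma_J^2-1)V^2$. Moreover,
$$\mathbb P(V_\tau\le u<U')\le\sum_t\mathbb P\big(t\le\tau,\ u/\sigma_{A_t}<1+Z_t\le u\big)\le u\Lambda/2 .$$
Therefore
$$\mathbb E\min(U',V)^2-\mathbb EV_n^2\le\Lambda\int_0^2u^2(1-u/2)^{n'}du=\frac{8\Lambda v_{n'}}{n'+3}.$$
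The first claim follows from (2) and (6).

*The estimation term.* By (2), the mean squared error is $\frac14\mathbb E[\sigma_J^2V^2]$. Hence
$$R_{\tilde\theta}=\tfrac14\,\mathbb E(\sigma_J^2V^2-U'^2)_+ .$$
Let $W'$ be the length of the interval formed at time $\tau$. Given $\mathcal H_\tau$, the source $J$ is known, and $U'$ is uniform on $[0,W']$ and independent of $V$. So
$$R_{\tilde\theta}\le\frac16\,\mathbb E\frac{\sigma_J^3V^3}{W'}\le\frac{4v_{n'}}{n'}\,\mathbb E\frac{\sigma_J^3}{W'} .$$
By monotone convergence and a union bound,
$$\mathbb E\frac1{W'}=\lim_{u\downarrow0}\frac{\mathbb P(U'\le u)}u\le\frac{\mathbb E\tau}2 .$$

Also, $W'$ is at least $2$ minus the range of $Z_1,\dots,Z_{n_1}$. By (1), $\mathbb P(W'\le u)\le n_1^2u^2$, so $\|1/W'\|_{3/2}\le Cn_1$. Since $(\sigma_J^3-1)^3\le\sigma_J^9-1$, Hölder's inequality gives
$$\mathbb E\frac{\sigma_J^3-1}{W'}\le Cn_1(\mathbb E\sigma_J^9-1)^{1/3}.$$
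Adding the last two displays proves the second claim. ∎

**Lemma 10 (Screening).** *Fix $\eta$ and let $k,m\to\infty$. Uniformly in the environment, the exploration of Algorithm 2 satisfies*
$$\mathbb E\tau\le\Big(\frac G2+4\eta+o(1)\Big)km,\qquad \mathbb E\sigma_J^2\le1+\frac{2+56\eta+o(1)}m,$$
*as well as $\mathbb E\sigma_J^9=1+O(1/m)$ and $\Lambda=O(k)$. The implied constants depend only on $\eta$.*

*Proof.* Put $s=\sigma_{J_2}$, so that $\tilde r\le s$. Each later call of LCB contains the output of the previous call. By Lemma 8, the ninth moments of $\sigma_{J_1}$, $s$ and $\sigma_J$ are all $1+O(1/m)$.

*Length of the exploration.* Put $\varepsilon=k^{-1/4}$. Call a source *exceptional* if $\sigma_i<se^{-\varepsilon/m}$. The expected number of sources with $\sigma_i<\sigma_{\mathcal S_2}$ is at most $\sqrt k$. By Lemma 8 and Markov's inequality,
$$\mathbb P\big(s>\sigma_{\mathcal S_2}e^{\varepsilon/m}\big)\le\frac{56(\sqrt k+2)/B}{9\varepsilon/m}=o(1).$$
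So the expected number of exceptional sources is $o(k)$.

Given Stages 1–3, any other source passes its first $j\le\ell$ tests with probability at most
$$\prod_{t\le j}\frac{q_t\tilde r}{\sigma_i}\le S(j/m)\,e^{\varepsilon\ell/m}=(1+o(1))\,S(j/m).$$
By (5), it is pulled at most $(G/2+o(1))m$ times on average in Stage 4. The exceptional sources add $o(k)\ell$ pulls and the other stages add $4B$. This proves the bound on $\mathbb E\tau$. Since $S(\ell/m)\le\eta^2$, we also get
$$\mathbb E|\mathcal S_5|\le(\eta^2+o(1))k . \tag{11}$$

*Quality of the selected source.* Condition on Stages 1–3 and put $\zeta=|\tilde c-\theta|/\tilde r$. By log-convexity the $q_j$ are nondecreasing, and $q_1=S(1/m)\ge1/2$ for large $m$. A best source passes test $j$ with probability at least $\min(1,q_j\tilde r)(1-2\zeta)_+$. If $x=m\log\tilde r>1$, the definition of $S$ gives
$$\prod_{j\le\ell}\min(1,q_j\tilde r)=\min_{0\le j\le\ell}S(j/m)\,e^{xj/m}\ge1-\frac1x .$$
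So whenever $\tilde r>1$, this source is discarded with probability at most $1/(m\log\tilde r)+2\ell\zeta$. For $0<x\le1$ this bound is trivial.

If the source survives, $\sigma_{\mathcal S_5}=1$. Otherwise $\sigma_{\mathcal S_5}^2-1\le(s^2-\tilde r^2)+(\tilde r^2-1)_+$. For $\tilde r>1$ we have $\tilde r^2-1\le2s^2\log\tilde r$. Therefore
$$\mathbb E\sigma_{\mathcal S_5}^2-1\le\mathbb E(s^2-\tilde r^2)+\frac{2\,\mathbb Es^2}m+2\ell\,\mathbb E[(s^2-1)\zeta].$$
The pair $(\tilde r/s,\zeta)$ is independent of $s$. By Section 2.1 and the Cauchy–Schwarz inequality, both $\mathbb E(1-\tilde r^2/s^2)$ and $\mathbb E\zeta$ are $O(1/B)$. So the first and third terms are $O(1/B)=o(1/m)$, and $\mathbb E\sigma_{\mathcal S_5}^2\le1+(2+o(1))/m$.

By Lemma 8,
$$\mathbb E\sigma_J^2\le\mathbb E\sigma_{\mathcal S_5}^2+\frac{56\,\mathbb E|\mathcal S_5|}B+\frac{56k}B\big(\mathbb E\sigma_{\mathcal S_5}^2-1\big).$$
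With (11), this proves the bound on $\mathbb E\sigma_J^2$.

*Loss during the exploration.* We use $1-yz\le(1-y)_++(1-z)_+$ for $y,z>0$. A call of LCB on a set $\mathcal S$ contributes at most $2k+B\,\mathbb E(1-1/\sigma_{\mathcal S})=O(k)$ to $\Lambda$. Stage 3 contributes $B\,\mathbb E(1-1/s)=O(k)$.

In Stage 4, a source with $\sigma_i>s$ passes each test with probability at most $s/\sigma_i$. Its expected number of pulls is thus at most $(1-s/\sigma_i)^{-1}$. So Stage 4 contributes at most $k+k\ell\,\mathbb E(1-1/s)=O(k)$. ∎
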